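# A speed limit for masked diffusion: errors in token frequencies grow only logarithmically in random order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical samplers do not draw tokens from the exact conditionals of the data, and each perturbed token becomes context for the later ones. We determine how strongly such errors can compound over $L$ tokens. We assume that the entropy production, averaged over the sampler's own histories, is at most $\varepsilon^2/2$ per token over every initial stretch of generation. (i) For any data, generation in uniformly random order changes the law of any average of bounded single-token observables by $O(\varepsilon\ln L)$. The bound extends to $r$-gram averages, with a factor $\sqrt r$, if random windows of $r$ sites are revealed. For Markov data and for binary ferromagnets it extends to the Hamming distance per token. (ii) For a fixed vocabulary and $\varepsilon\to0$, the worst-case displacement of the token histogram in thermodynamic length is $\min(\varepsilon\ln L,\pi)+o(1)$. No rule that selects a position before drawing its token does better. (iii) Every deterministic rule that sees the data only through the denoiser, including left-to-right generation, makes an error of order one on some data once $L\gg\varepsilon^{-2}$. A change of temperature suffices to cause it. Randomising the order thus raises the length up to which token frequencies are guaranteed from $\varepsilon^{-2}$ to $e^{c/\varepsilon}$.

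---

A language model writes a sequence by drawing tokens from predicted conditional distributions. Autoregressive models proceed from left to right. Masked diffusion models (MDMs) [1–3] predict all masked positions at once, so the order is free, and in the standard sampler it is uniformly random. If every token is drawn from its exact conditional, the order has no effect on the output.

In practice the conditionals are perturbed. The network is imperfect, its predictions are sharpened by a temperature or truncated [4], and tokens revealed in parallel do not see each other. The perturbed tokens are then fed back as context, so small errors may compound. For autoregressive models this is the familiar problem of exposure bias [5–7]. We ask how large the compounding can be, and whether the order of generation changes it.

The existing theory of MDMs mostly bounds a relative entropy between the exact and the approximate process [8–10]. Baule [11] interprets this quantity as an entropy production. For Markov data he maps generation onto random sequential adsorption (RSA) and computes both the entropy production and the quality of the output, leaving data with long-range structure open. Zhang *et al.* [12] decompose the error along the sampler's own histories and observe that it depends on the order. Li and Shen [13] analyse the interplay of temperature and parallel decoding. Randomised schedules can have a much smaller relative entropy than deterministic ones at a fixed number of steps [14]. In experiments, one flipped token disturbs fewer tokens in a scattered order than in a scan [15], and confidence-based orders can distort token frequencies [16]. For arbitrary data, however, the standard link from relative entropy to output statistics is Pinsker's inequality. With an error $\varepsilon^2$ per token it says nothing beyond $L\sim\varepsilon^{-2}$.

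In this paper we show that this limit is real for deterministic orders and that random order extends it exponentially. For Markov data the reason is the shielding of [11]. For general data shielding is lost, but another property of random deposition remains: the revealed tokens are an unbiased poll of the finished sequence. Shifting the result of the poll costs entropy production, so it can move by only $O(\varepsilon)$ each time the poll doubles in size. This gives a bound $O(\varepsilon\ln L)$ with no assumption on the data (Theorem 2). For the token histogram we find the sharp constant and show that random order is asymptotically optimal in the worst case (Theorem 5), whereas deterministic rules are exponentially worse (Theorem 6).

## I. Sampling error as entropy production

Sequences $\mathbf x=(x_1,\dots,x_L)$ over $V\ge2$ symbols have distribution $p_{\rm data}$. At time $t=1,\dots,L$ a *position rule* selects a masked site $i_t$, and its token is then drawn from a distribution $q_t$. The ideal denoiser would use

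$$m_t(v)=p_{\rm data}(x_{i_t}=v\mid x_{i_1},\dots,x_{i_{t-1}}).$$

The choice $q_t=m_t$ defines the exact process $P$, whose output has law $p_{\rm data}$ for any position rule. Following [11], we write $\langle\cdot\rangle$ for averages over $P$ and $\langle\cdot\rangle_Q$ for averages over the actual sampler $Q$.

The entropy production of the first $n$ tokens is

$$\Sigma_n=\sum_{t\le n}\big\langle \mathrm{KL}(q_t\|m_t)\big\rangle_Q, \tag{1}$$

with $\Sigma_n=\Sigma_L$ for $n>L$. We call the sampler **$\varepsilon$-accurate** if

$$\Sigma_n\le n\varepsilon^2/2\qquad\text{for all }n. \tag{2}$$

Our upper bounds use only this averaged condition. The samplers in our lower bounds satisfy $\mathrm{KL}(q_t\|m_t)\le\varepsilon^2/2$ for every token and every history.

In *random order*, $(i_1,\dots,i_L)$ is a uniform permutation. Whenever the order is drawn in advance, we allow $q_t$ to depend on the whole order, on earlier tokens and on internal variables of the sampler. Under $P$ the sequence is independent of the order. Let $Q_n$ and $P_n$ be the joint laws of the order and the first $n$ tokens. Averaging over internal variables can only lower the terms of Eq. (1), by convexity, so the chain rule gives

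$$\mathrm{KL}(Q_n\|P_n)\le\Sigma_n. \tag{3}$$

For any position rule, the chain rule and Pinsker's inequality bound the total variation error of the output by $\varepsilon\sqrt L/2$.

*Sources of error.* The following modifications of the ideal denoiser are $\varepsilon$-accurate for all data and all orders (Appendix A):

- Shifting each logit by at most $\varepsilon$, in any context-dependent way.
- Tempering, $q_t\propto m_t^{1+\eta}$ with $\eta>0$. Here $\varepsilon=\eta(2+\ln V)$.
- Nucleus sampling [4], which discards a mass of at most $\eta$. Here $\varepsilon^2=-2\ln(1-\eta)$.

The parallel sampler of [11] is also a random-order sampler, once the sites of each step are listed in random order. Its $q_t$ is the conditional at the start of the step, and $\Sigma_L$ is the path error of [11] with $P$ and $Q$ exchanged. Its value of $\varepsilon$ depends on the data and on the schedule.

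*The direction of the average matters.* Take independent fair bits as data. Let the sampler draw its first $\lceil\varepsilon^{-3}\rceil$ tokens with mean $\frac12+\frac\varepsilon4$. It continues with mean $0.9$ if their frequency of ones exceeded $\frac12+\frac\varepsilon8$, and with mean $\frac12$ otherwise. On histories drawn from the data the switch has probability at most $e^{-1/(32\varepsilon)}$, so the error per token is $O(\varepsilon^2)$. On the sampler's own histories the switch is almost certain. A small training loss therefore cannot replace Eq. (2), in any order.

*Output error.* For a real statistic $F(\mathbf x)$ we use the Wasserstein distance between its laws,

$$\mathcal W(F)=\sup_{h\ 1\text{-Lipschitz}}\big|\langle h(F)\rangle_Q-\langle h(F)\rangle\big|. \tag{4}$$

It controls the fluctuations of $F$ from sample to sample as well as its mean. For whole sequences we use $\bar d$, the least expected fraction of sites at which the output differs from a data sample, over all couplings.

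## II. Markov data and shielding

For Markov data the revealed tokens cut the sequence into conditionally independent gaps [11]. An error can then damage only the gap in which it occurs. In random order that gap has length of order $L/t$, and the sum over $t$ gives a logarithm.

**Theorem 1.** *Let $p_{\rm data}$ be a Markov chain, not necessarily stationary, on any vocabulary. Every $\varepsilon$-accurate random-order sampler satisfies*

$$\bar d\le3\varepsilon(1+\ln L). \tag{5}$$

*Proof.* Let $R_t$ be the law of a sequence whose first $t$ tokens come from the sampler and whose remaining tokens are drawn exactly. Then $R_0=p_{\rm data}$, and $R_L$ is the law of the output.

We couple $R_{t-1}$ and $R_t$ by using the same order and the same first $t-1$ tokens. Token $t$ is coupled so that it differs with probability $\mathrm{TV}(q_t,m_t)$. If it agrees, we use the same completion. If it differs, shielding still lets the completions agree outside the gap that contained $i_t$. Let $g_t$ be the length of that gap, and let $e_t=\Sigma_t-\Sigma_{t-1}$. The triangle, Cauchy–Schwarz and Pinsker inequalities give

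$$\bar d\le\frac1L\sum_t\big\langle g_t\,\mathrm{TV}(q_t,m_t)\big\rangle_Q\le\frac1L\sum_t\langle g_t^2\rangle^{1/2}\sqrt{e_t/2}.$$

For $t\ge2$, the $k$ sites on one side of $i_t$ are all masked with probability at most $(1-s)^k$, where $s=(t-1)/(L-1)\ge t/2L$. Comparing both sides of the gap with geometric variables gives $\langle g_t^2\rangle^{1/2}\le2\sqrt2/s\le6L/t$. The last bound also holds for $t=1$.

Put $H=\sum_{t\le L}1/t$. Summation by parts and Eq. (2) give $\sum_te_t/t\le\varepsilon^2H/2$. Hence

$$\bar d\le\frac6{\sqrt2}\sum_t\frac{\sqrt{e_t}}t\le\frac6{\sqrt2}\Big(H\sum_t\frac{e_t}t\Big)^{1/2}\le3\varepsilon H.\qquad\square$$

Bounds on $\bar d$ by sequential coupling go back to Marton [17]. Her bound requires the chain to contract, while Eq. (5) holds for any correlation length.

## III. Arbitrary data and polling

### A. Averages over windows

Without shielding, one token can alter the conditional law of all others. We therefore follow a statistic through the course of generation.

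Let $W_1,\dots,W_L$ be sets of at most $r$ sites each, which together cover all sites. Consider

$$F(\mathbf x)=\frac1L\sum_{i=1}^Lf_i(\mathbf x_{W_i}),\qquad0\le f_i\le1. \tag{6}$$

In *random-window order* the windows are visited in uniformly random order, and each visit reveals the masked sites of that window one by one. For $W_i=\{i\}$ this is the random order of an MDM.

We call $\chi\in[1,L]$ a *correlation volume* of $F$ if

$$\Big\langle\exp\frac{L(F-\langle F\rangle)^2}{2\chi}\Big\rangle\le2. \tag{7}$$

The value $\chi=L$ is always admissible.

**Theorem 2.** *Let $J=\lceil\log_2\chi\rceil$ and $t_j=\lceil L/2^j\rceil$. For any data and any sampler in random-window order,*

$$\mathcal W(F)\le9\sum_{j=0}^J\sqrt{\frac{\Sigma_{rt_j}}{t_j}}. \tag{8}$$

*In particular, an $\varepsilon$-accurate sampler satisfies*

$$\mathcal W(F)\le7\varepsilon\sqrt r\,(2+\log_2\chi)\le7\varepsilon\sqrt r\,(2+\log_2L). \tag{9}$$

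*Proof.* We use the sub-Gaussian norm under the exact process,

$$\|Z\|=\inf\{a>0:\langle e^{Z^2/a^2}\rangle\le2\}.$$

Two standard facts are recalled in Appendix A. First, a tail bound $P(|Z|>z)\le2e^{-z^2/a^2}$ implies $\|Z\|\le\sqrt3\,a$. Second, if $Z$ is a function of variables whose law under $Q$ has relative entropy at most $K$ with respect to their law under $P$, then

$$\big|\langle Z\rangle_Q-\langle Z\rangle\big|\le2.7\,\|Z\|\sqrt K. \tag{10}$$

*Step 1: the poll.* Let $F_t$ be the average of $f_i$ over the first $t$ windows visited, so that $F_L=F$. It is a function of the order and of the first $rt$ tokens. Under $P$, and conditionally on $\mathbf x$, it is the mean of a sample drawn without replacement. Hoeffding's inequality [18] gives $P(|F_t-F|>z)\le2e^{-2tz^2}$. Hence, whatever the data,

$$\|F_t-F\|\le\sqrt{3/2t}. \tag{11}$$

*Step 2: doubling the poll.* For a 1-Lipschitz function $h$, write

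$$h(F)-h(\langle F\rangle)=\sum_{j=0}^JZ_j,$$

where $Z_j=h(F_{t_j})-h(F_{t_{j+1}})$ for $j<J$ and $Z_J=h(F_{t_J})-h(\langle F\rangle)$.

Since $t_{j+1}\ge t_j/2$, Eq. (11) gives, for $j<J$,

$$\|Z_j\|\le(1+\sqrt2)\sqrt{3/2t_j}\le3/\sqrt{t_j}.$$

Since $t_J\le2L/\chi$, Eq. (7) gives $\|F-\langle F\rangle\|\le2/\sqrt{t_J}$. With Eq. (11) this yields $\|Z_J\|\le3.3/\sqrt{t_J}$.

*Step 3: change of measure.* The variable $Z_j$ is determined by the order and the first $rt_j$ tokens. By Eq. (3) we may apply Eq. (10) to it with $K=\Sigma_{rt_j}$. Summing over $j$ gives Eq. (8), and Eq. (2) then gives Eq. (9). $\square$

The method is chaining with a separate information budget at each scale, as used for generalisation bounds by Asadi, Abbe and Verdú [19]. Here the two quantities balance at every scale: a poll of size $t$ fluctuates by $t^{-1/2}$, and the entropy produced up to then is of order $t\varepsilon^2$.

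Theorem 2 covers the generative perplexity under an $r$-gram reference model whose log-probabilities lie in $[-\lambda,0]$. Take the windows to be the $r$-grams. The cross-entropy per token then differs from that of the data by at most $7\lambda\varepsilon\sqrt r\,(2+\log_2L)$. The data themselves need not be Markov.

### B. Monomers and rods

In RSA terms an MDM deposits monomers. Random-window order with intervals deposits rods that may overlap, a process known as random sequential covering [20]. The next result shows that monomers do not suffice for $r$-gram statistics. They complete their first window only when a fraction $L^{-1/r}$ of the sites is revealed, and until then the statistic is not polled.

**Theorem 3.** *Fix $r\ge2$, let $2r$ divide $L$, and let $W_i=\{i-r+1,\dots,i\}$ modulo $L$. Suppose that single sites are revealed in random order.*

*(a) For any data, any $F$ of the form (6) and any $\varepsilon$-accurate sampler,*

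$$\mathcal W(F)\le C_r\,\varepsilon\,L^{(r-1)/2r},$$

*where $C_r$ depends only on $r$.*

*(b) If $\eta\le1$ and $\eta L^{(r-1)/2r}\to\infty$, there are binary data and statistics $F$ of the form (6) for which the tempered sampler has $\mathcal W(F)\ge1/4r-o(1)$.*

The proof is in Appendix B. Under monomer deposition, bigram statistics are therefore guaranteed up to $L\sim\varepsilon^{-4}$ and no further. The statistic in (b) changes by at most $1/L$ when one token changes, so Theorem 1 cannot hold for arbitrary data.

### C. Attractive data and generative perplexity

For a large class of non-Markov data, monomers do control the whole sequence. Call a distribution of full support on $\{0,1\}^L$ *attractive* if $p_{\rm data}(x_i=1\mid\mathbf x_S)$ is nondecreasing in $\mathbf x_S$ for all $S$ and all $i\notin S$.

By the FKG inequality [21], this class contains ferromagnetic Ising models on any graph, at any positive temperature and in any fields, together with their marginals. Examples with power-law correlations are critical lattice models and the leaves of a ferromagnetic tree, a simple hierarchical model of language [22].

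**Theorem 4.** *Let the data be attractive, and let $\chi$ be a correlation volume of $M=\frac1L\sum_ix_i$. Every $\varepsilon$-accurate random-order sampler satisfies*

$$\bar d\le14\varepsilon(2+\log_2\chi). \tag{12}$$

*Proof.* We use a monotone coupling. Identify a distribution on $\{0,1\}$ with its mean, and write $m_t(\mathbf z)$ for the ideal denoiser evaluated on the earlier tokens of $\mathbf z$. With a common order and independent uniform numbers $U_t$, generate four sequences. At site $i_t$:

- The output $\mathbf y$ has a one if $U_t\le q_t$.
- The exact sample $\mathbf x$ has a one if $U_t\le m_t(\mathbf x)$.
- The sequence $\mathbf z^+$ has a one if $U_t\le\max\{q_t,m_t(\mathbf z^+)\}$.
- The sequence $\mathbf z^-$ has a one if $U_t\le\min\{q_t,m_t(\mathbf z^-)\}$.

By induction and attractiveness, both $\mathbf x$ and $\mathbf y$ lie between $\mathbf z^-$ and $\mathbf z^+$ at every site.

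Regard $\mathbf z^+$ as the output of a sampler that has $\mathbf y$ among its internal variables. Its error at time $t$ vanishes unless $q_t>m_t(\mathbf z^+)$. In that case $q_t>m_t(\mathbf z^+)\ge m_t(\mathbf y)$, so

$$\mathrm{KL}\big(q_t\|m_t(\mathbf z^+)\big)\le\mathrm{KL}\big(q_t\|m_t(\mathbf y)\big).$$

Thus this sampler is $\varepsilon$-accurate, and by symmetry so is the one that produces $\mathbf z^-$. Finally, $\bar d$ is at most the mean of $M(\mathbf z^+)-M(\mathbf z^-)$, and Eq. (9) with $r=1$ applies to both terms. $\square$

Suppose that changing one token changes $\ln p_{\rm data}$ by at most $\lambda$. The excess cross-entropy $\Delta\mathrm{CE}$ of [11] then obeys $|\Delta\mathrm{CE}|/L\le\lambda\bar d$. Theorems 1 and 4 therefore bound the generative perplexity under the true data distribution.

## IV. The speed limit as a thermodynamic length

### A. The optimal order

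Let $\rho(\mathbf x)$ be the histogram of token frequencies. We measure distances between histograms by the thermodynamic length [23, 24], that is, the geodesic distance of the Fisher metric $\sum_v\mathrm d\rho_v^2/\rho_v$:

$$\Lambda(\rho,\rho')=2\arccos\sum_v\sqrt{\rho_v\rho'_v}\ \le\ \pi. \tag{13}$$

For nearby distributions $\mathrm{KL}\simeq\Lambda^2/2$, so $\varepsilon$ is the typical length of a single-token perturbation.

Let $\mathcal W_\Lambda$ be the least expected distance $\Lambda$ between the histograms of the output and of a data sample, over all couplings. For a given position rule, let $\mathcal E(\varepsilon,L)$ be the supremum of $\mathcal W_\Lambda$ over all data and all $\varepsilon$-accurate samplers that use the rule.

**Theorem 5.** *Fix $V$. As $\varepsilon\to0$, uniformly in $L$, random order has*

$$\mathcal E(\varepsilon,L)=\min(\varepsilon\ln L,\pi)+o(1), \tag{14}$$

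*and every position rule has $\mathcal E(\varepsilon,L)\ge\min(\varepsilon\ln L,\pi)-o(1)$.*

The histogram thus travels at an average speed of at most $\varepsilon$ in the logarithmic time $\ln t$. In random order, a fixed displacement $\Lambda\in(0,\pi)$ first becomes possible at $L=\exp[(\Lambda+o(1))/\varepsilon]$.

The proof is in Appendix C. Read in random order, any data form an exchangeable sequence, and every exchangeable law is at most a polynomial factor times the law of a Pólya urn. This makes the urn the worst case. The urn itself looks the same in every order, which gives the lower bound.

### B. Deterministic orders

Call a position rule *deterministic* if $i_t$ is a fixed function of the revealed positions, their tokens, and the denoiser's predictions at the states visited so far. This includes left-to-right, dilated and bisection orders. It also includes ranking by the confidence, entropy or margin of the predictions, with fixed tie-breaking.

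**Theorem 6.** *For every deterministic rule, every even $L$ and every $\eta\in(0,1]$, there are binary data for which the tempered sampler has*

$$\mathcal W(M)\ge\tfrac16-2e^{-\eta^2L/400}-L^{-1/2},\qquad M=\tfrac1L\textstyle\sum_ix_i. \tag{15}$$

*This sampler is $3\eta$-accurate.*

*Proof.* Tempering maps the probability $\theta_0=\frac13$ to $\theta_1=1/(1+2^{1+\eta})$, and $\theta_0-\theta_1\ge\eta/10$.

We define the data in two phases. First run the rule for $L/2$ steps, as if the ideal denoiser predicted $\frac13$ at every masked site, and fill each selected site with an independent Bernoulli$(\frac13)$ token. Let $A$ be the event that the frequency of ones so far is below $(\theta_0+\theta_1)/2$. If $A$ fails, fill the other sites with independent Bernoulli$(\frac13)$ tokens. If $A$ occurs, fill them all with copies of one Bernoulli$(\frac13)$ token.

Because the rule is deterministic, conditioning on the tokens of a first-phase history is the same as conditioning the construction to begin with that history. Given such a history, every masked site has mean $\frac13$, whichever phase fills it. The ideal denoiser therefore does predict $\frac13$ everywhere. By induction, the sampler selects the same sites as the construction, and its first $L/2$ tokens are independent Bernoulli$(\theta_1)$.

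By Hoeffding's inequality, $P(A)$ and $1-Q(A)$ are both at most $e^{-\eta^2L/400}$. On $A$ the sampler fills the remaining sites with a single value, so $|M-\frac13|\ge\frac16$. Under the data, $\langle|M-\frac13|\rangle\le P(A)+L^{-1/2}$. Taking $h(u)=|u-\frac13|$ in Eq. (4) proves the claim. $\square$

Pinsker's scale $L\sim\varepsilon^{-2}$ is therefore sharp for every deterministic rule.

Random tie-breaking does not repair confidence ranking. Let the first phase consist of the sites $1,\dots,L/2$, and use fair bits in the second phase. The predictions are then $\frac13$ and $\frac12$ on the two halves, so the first half is revealed first. The same argument, centred at $\frac5{12}$, gives Eq. (15) with $\frac1{12}$ in place of $\frac16$.

## V. Examples

The data of Theorem 6 are tailored to the rule. A separation also appears for standard sources and standard perturbations.

### A. Binary chain with nucleus sampling

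Consider the Ising chain of [11], in which neighbouring tokens differ with probability $f<\frac12$. Apply nucleus sampling with $\eta=f$, so that $\varepsilon^2\le3f$.

From left to right, the truncation removes every switch. The output is constant, and $\bar d\to\frac12$ as $L\to\infty$.

In random order we can use Theorem 4, since the chain is attractive. Hoeffding's inequality for reversible chains [25] gives $P(|M-\frac12|>z)\le2e^{-2fLz^2}$, so $\chi=\min(L,1/f)$ is admissible. Hence, for every $L$,

$$\bar d\le14\sqrt{3f}\,\big(2+\log_2(1/f)\big).$$

The same truncation that removes all switches in one order has a vanishing effect in the other as $f\to0$.

### B. A copying model with long memory

Fix $0<\alpha<\frac12$, and let $K_1,K_2,\dots$ be independent with $\mathbb P(K\ge k)=k^{-\alpha}$ for $k\ge1$. Token $x_t$ copies $x_{t-K_t}$ if $K_t<t$, and is a fresh fair bit otherwise. This is a one-sided version of the power-law urn of Hammond and Sheffield [26], and $\langle M\rangle=\frac12$.

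Lower the logit of the token 1 by $\varepsilon\le1$ at every step. Appendix D shows that in left-to-right generation

$$\langle M\rangle_Q\to0\qquad\text{whenever }\varepsilon L^\alpha\to\infty. \tag{16}$$

In random order, Theorem 2 gives $\langle M\rangle_Q\to\frac12$ whenever $\varepsilon\ln L\to0$. For $L^{-\alpha}\ll\varepsilon\ll1/\ln L$, the same bias thus drives the frequency of a token to zero in one order and leaves it asymptotically unchanged in the other.

## VI. Conclusion

The entropy production per token controls the token frequencies of the output for arbitrary data, provided that the order is random. The table lists the length up to which an $\varepsilon$-accurate sampler is guaranteed a fixed small error on all data.

| Order | Statistic | Length |
|---|---|---|
| deterministic | token frequencies | $\Theta(\varepsilon^{-2})$ |
| random sites | token frequencies | $e^{\Theta(1/\varepsilon)}$ |
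| random sites | $r$-grams, fixed $r\ge2$ | $\Theta(\varepsilon^{-2r/(r-1)})$ |
| random windows | $r$-grams | $e^{\Omega(1/(\varepsilon\sqrt r))}$ |

Random order is therefore a source of stability, in addition to permitting parallel decoding. A deterministic planner gives up this guarantee.

Our bounds require the error to be small along the sampler's own histories. This is automatic when the ideal denoiser is tempered, truncated or given a bounded logit bias. For a trained network or a parallel schedule it is a further condition, which we have not established here. It also remains open which data, beyond Markov chains and attractive distributions, admit a logarithmic bound in Hamming distance.

## Appendix A: Elementary inequalities

*Accuracy of common perturbations.* For $q^s\propto m\,e^{sb}$, differentiation in $s$ gives

$$\mathrm{KL}(q^1\|m)=\int_0^1s\,\mathrm{Var}_{q^s}(b)\,\mathrm ds.$$

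If $|b|\le\varepsilon$, this is at most $\varepsilon^2/2$.

For tempering, $b=\eta\ln m$, so $\mathrm{Var}_{q^s}(b)\le\eta^2\,\mathrm{Var}_{q^s}(\ln q^s)$. Under any $q$, the event $-\ln q>u$ has probability at most $Ve^{-u}$. The second moment of $\ln q$ is therefore at most $(1+\ln V)^2+1\le(2+\ln V)^2$.

For nucleus sampling, $q$ is $m$ conditioned on a set of mass at least $1-\eta$. Hence $\mathrm{KL}(q\|m)\le-\ln(1-\eta)$.

*From tails to the norm.* If $P(|Z|>z)\le2e^{-z^2/a^2}$, then

$$\langle e^{Z^2/3a^2}\rangle\le1+\int_0^\infty2e^{u}e^{-3u}\,\mathrm du=2.$$

*Derivation of Eq. (10).* This is a form of the weighted Pinsker inequality of Bolley and Villani [27]. Put $a=\|Z\|$. The variational formula for the relative entropy gives $\langle Z^2\rangle_Q\le a^2(K+\ln2)$, and Jensen's inequality gives $\langle Z^2\rangle\le a^2\ln2$. Also $\int(\sqrt{\mathrm dQ}-\sqrt{\mathrm dP})^2\le\min(K,2)$. By Cauchy–Schwarz,

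$$\big|\langle Z\rangle_Q-\langle Z\rangle\big|^2\le\min(K,2)\,\big(2\langle Z^2\rangle_Q+2\langle Z^2\rangle\big)\le(4+4\ln2)\,a^2K.$$

## Appendix B: Proof of Theorem 3

*Upper bound.* Draw $L$ fresh uniform numbers in $[0,1]$ and assign the $t$-th smallest to site $i_t$. The sites then carry independent uniform times. The number $n_p$ of times below $p$ is independent of the sampler. The order, the times and the tokens revealed by time $p$ therefore have relative entropy at most $\langle\Sigma_{n_p}\rangle\le pL\varepsilon^2/2$.

Split the windows into $r$ classes of $L/r$ disjoint windows. Within a class, the windows are complete at time $p$ independently, each with probability $p^r$. Estimate the class average of the $f_i$ by their average over the complete windows, or by $\frac12$ if there are none.

Apply Hoeffding's inequality conditionally on the number of complete windows. Under $P$, the error of the estimate exceeds $z\le1$ with probability at most

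$$2\big[1-p^r(1-e^{-2z^2})\big]^{L/r}\le2\exp(-Lp^rz^2/2r).$$

Let $\hat F_p$ be the mean of the $r$ estimates. Then $\hat F_1=F$ and $\|\hat F_p-F\|\le\sqrt{6r/(Lp^r)}$.

Now telescope $h(F)$ along $p_j=2^{-j}$ for $0\le j\le J=\lfloor r^{-1}\log_2L\rfloor$. By Eq. (10), the term $h(\hat F_{p_j})-h(\hat F_{p_{j+1}})$ contributes $O_r(\varepsilon p_j^{-(r-1)/2})$. The remainder $h(\hat F_{p_J})-h(0)$ is bounded by one and contributes $O(\varepsilon\sqrt{p_JL})$. Since $L^{-1/r}\le p_J<2L^{-1/r}$, the total is $O_r(\varepsilon L^{(r-1)/2r})$.

*Lower bound.* Take $\theta_0$ and $\theta_1$ as in the proof of Theorem 6, and draw a hidden fair bit $s$. The first $L/2$ sites are independent Bernoulli$(\theta_s)$. The remaining sites form blocks of length $r$, each independently uniform among the strings of parity $s$. Let $f_i$ be the parity of $W_i$ if $W_i$ is a block, and zero otherwise. Then $F=s/2r$ and $\langle F\rangle=1/4r$.

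Until a block is complete, the block tokens carry no information on $s$. The prediction at a site of the first half lies in $[\theta_1,\theta_0]$, so the tempered sampler draws a one there with probability at most $\theta_1$. The log-likelihood ratio in favour of $s=1$ is decreasing in these tokens. Given the order, its value after $k$ of them therefore dominates a sum of $k$ independent terms, each of size $O(\eta)$ and with mean $\mathrm{KL}(\theta_1\|\theta_0)\ge\eta^2/50$. By Chebyshev's inequality it diverges in probability if $k\eta^2\to\infty$.

Choose $n$ with $\eta^{-2}\ll n\ll L^{1-1/r}$. Some block is complete by time $n$ with probability at most $L(n/L)^r\to0$. With probability tending to one, at least $n/3$ sites of the first half are revealed by then.

Just before the first block is completed, the posterior probability of $s=1$ therefore tends to one. Tempering only increases it, so that block is odd with probability tending to one. All later blocks are then forced to be odd, and $\langle F\rangle_Q\to1/2r$. $\square$

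## Appendix C: Proof of Theorem 5

### 1. Upper bound

Put $n=\lceil\varepsilon^{-3/2}\rceil$. If $L\le n$, Pinsker's inequality gives $\mathcal W_\Lambda=o(1)$. If $\varepsilon\ln L\ge\pi$, there is nothing to prove. We therefore assume $L>n$ and $\varepsilon\ln L<\pi$. All error terms below are uniform in $L$, the data and the sampler. We use the bound $\Lambda(\rho,\rho')\le3\|\rho-\rho'\|_1^{1/2}$, which follows from Eq. (13).

*Step 1: comparison with an urn.* Let $y_t=x_{i_t}$ be the tokens in order of appearance, with the positions forgotten. Under $P$ this sequence is exchangeable. A string of length $k$ with counts $(k_v)$ therefore has probability at most $\prod_vk_v!/k!$.

The Pólya urn with predictions

$$\ell_t(v)=\frac{1+\#\{s<t:y_s=v\}}{t-1+V}$$

gives the same string the probability $\binom{k+V-1}{V-1}^{-1}\prod_vk_v!/k!$. Hence the law of $y_1,\dots,y_k$ under $P$ is at most $(k+1)^V$ times that of the urn. This comparison is a standard consequence of the method of types [28].

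Let $\bar q_t$ be the law of $y_t$ given $y_1,\dots,y_{t-1}$ under $Q$, and put $D_t=\mathrm{KL}(\bar q_t\|\ell_t)$. The chain rule and Eq. (3) give

$$\sum_{t\le k}\langle D_t\rangle_Q\le k\varepsilon^2/2+V\ln(k+1).$$

Summation by parts then yields

$$S\equiv\sum_{t=n}^L\frac{\langle D_t\rangle_Q}t\le\frac{\varepsilon^2}2(1+\ln L)+O\Big(\frac{\ln n}n\Big)=\frac{\varepsilon^2}2\ln L+o(\varepsilon). \tag{C1}$$

*Step 2: removing the noise.* Let $\delta_y$ be the point mass at $y$. Then $\ell_{t+1}-\ell_t=(\delta_{y_t}-\ell_t)/(t+V)$. For $n\le t\le L+1$ define

$$N_t=\sum_{s=n}^{t-1}\frac{\delta_{y_s}-\bar q_s}{s+V},\qquad z_t=\ell_t-N_t.$$

The process $N_t$ is a martingale under $Q$ with $\langle\|N_t\|_2^2\rangle_Q\le1/n$, and

$$z_{t+1}-z_t=\frac{\bar q_t-\ell_t}{t+V}.$$

Fix $\kappa>0$. By Doob's inequality, $\max_t\|N_t\|_2\le\kappa/2$ with probability $1-o(1)$. We work on this event, since its complement contributes $o(1)$ to any distance.

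Interpolate $z_t$ linearly. For $n\ge2/\kappa$, the $t$-th segment satisfies $z(v)+2\kappa\ge\ell_t(v)+\kappa$. The curve $\zeta=(z+2\kappa)/(1+2\kappa V)$ thus lies in the simplex, and its thermodynamic length is at most

$$\sum_{t=n}^L\frac{w_t}t,\qquad w_t^2=\sum_v\frac{(\bar q_t(v)-\ell_t(v))^2}{\ell_t(v)+\kappa}.$$

*Step 3: the speed.* We have $a\ln(a/b)-a+b\ge(a-b)^2/(2\max\{a,b\})$. If $\|\bar q_t-\ell_t\|_\infty\le\kappa$, this gives $w_t^2\le2D_t$. Otherwise $D_t\ge2\kappa^2$ by Pinsker's inequality, while $w_t^2\le2/\kappa$ always. In both cases

$$w_t\le\sqrt{2D_t}+\kappa^{-5/2}D_t.$$

By Cauchy–Schwarz and Eq. (C1),

$$\sum_{t=n}^L\frac{\langle w_t\rangle_Q}t\le\sqrt{2S\ln L}+\kappa^{-5/2}S\le\varepsilon\ln L+o(1).$$

The endpoints of $\zeta$ are within $O(\kappa)$ of $\ell_n$ and of $\rho$ in the $1$-norm. Therefore

$$\langle\Lambda(\ell_n,\rho)\rangle_Q\le\varepsilon\ln L+O(\sqrt\kappa)+o(1). \tag{C2}$$

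*Step 4: the starting point.* Under $P$, the estimate $\ell_n$ comes from a random sample of $n-1$ tokens, so $\langle\Lambda(\ell_n,\rho)\rangle=o(1)$. The laws of $\ell_n$ under $P$ and $Q$ differ in total variation by at most $\varepsilon\sqrt n/2=o(1)$. Together with Eq. (C2), the triangle inequality gives

$$\mathcal W_\Lambda\le\varepsilon\ln L+O(\sqrt\kappa)+o(1).$$

Since $\kappa$ is arbitrary, the upper bound follows.

### 2. Lower bound

Fix a small $\delta>0$. We may assume $\varepsilon\ln L\ge\delta$, since otherwise the claimed bound is below $\delta$.

Use two token types, and let the data be the Pólya urn with initial mass $a=1/\varepsilon$ and initial fraction $\delta$ of ones. These data are exchangeable. For every position rule, the ideal probability of a one is therefore

$$m_t=\frac{a\delta+y_1+\dots+y_{t-1}}{a+t-1},\qquad m_{t+1}-m_t=\frac{y_t-m_t}{a+t}.$$

Because $a/L\to0$, the final frequency of ones is $m_{L+1}+o(1)$. Under $P$, the sequence $m_t$ is a martingale with variance at most $1/a$. This frequency is thus $\delta+o(1)$ in probability.

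Let the sampler use

$$q_t=m_t+(1-\delta)\,\varepsilon\sqrt{m_t(1-m_t)}$$

until $m_t$ first leaves $[\delta/2,1-\delta]$, and $q_t=m_t$ afterwards. For small $\varepsilon$, Taylor expansion gives $\mathrm{KL}(q_t\|m_t)\le\varepsilon^2/2$.

The thermodynamic length between binary histograms is the difference of the values of $\phi(m)=2\arcsin\sqrt m$, and $\phi'(m)=[m(1-m)]^{-1/2}$. Before the exit,

$$\phi(m_{t+1})-\phi(m_t)=\frac{(1-\delta)\varepsilon}{a+t}+\phi'(m_t)\frac{y_t-q_t}{a+t}+O_\delta\big((a+t)^{-2}\big).$$

By Doob's inequality, the partial sums of the last two terms are $o(1)$ in probability, uniformly in time. With probability $1-o(1)$ the process therefore does not exit at the lower end. After an exit it is a martingale and moves by $o(1)$.

Since $\sum_{t\le L}1/(a+t)\ge\ln L-\ln(a+1)$ and $\varepsilon\ln(a+1)\to0$, we obtain

$$\mathcal W_\Lambda\ge\min\{(1-\delta)\,\varepsilon\ln L,\ \pi-2\phi(\delta)\}-o(1).$$

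Letting $\delta\to0$ completes the proof. $\square$

## Appendix D: Derivation of Eq. (16)

*Step 1: a dominating process.* From left to right, the ideal probability of a one is

$$m_t=\sum_{k<t}\mathbb P(K=k)\,x_{t-k}+\tfrac12t^{-\alpha},$$

which is increasing in the earlier tokens. With $\gamma=1-e^{-\varepsilon}\ge\varepsilon/2$, the biased probability is

$$q_t=\frac{(1-\gamma)m_t}{1-\gamma m_t}\le(1-\gamma)m_t+\gamma m_t^2.$$

The output is therefore dominated by the following process. Each site makes one copy as in the data. With probability $\gamma$ it also makes a second, independent copy and keeps the smaller of the two. A site then carries a one only if every fresh bit in its ancestry is a one.

*Step 2: independent lines rarely meet.* Let $u_n$ be the probability that a renewal sequence with steps $K$, started at $0$, visits $n$. For $\alpha<\frac12$ one has $\sum_nu_n^2<\infty$ [26]. Two independent sequences started a distance $n$ apart meet with probability at most $c(n)=\sum_ku_ku_{k+n}$. This function is bounded and tends to zero.

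Given $K>R$, every value of $K$ has probability at most $1/R$. Hence

$$c_R\equiv\sup_{z\in\mathbb Z}\ \mathbb E\big[c(|K-z|)\,\big|\,K>R\big]\to0\qquad(R\to\infty).$$

*Step 3: counting ancestors.* Fix $k$ and $R$. Follow first copies backwards from site $t$, continuing the line to nonpositive sites if necessary. Mark the first $k$ sites on it that make a second copy from a distance greater than $R$.

This takes at most $k(R+1)^\alpha/\gamma$ steps on average, independently of the step lengths. Since $\mathbb E\min(K,t)\le2t^{1-\alpha}$, Markov's inequality shows that all marked sites are positive except with probability $2k(R+1)^\alpha/(\gamma t^\alpha)$.

From each marked site, follow the second copy once and first copies afterwards. These $k$ side lines can be coupled with independent renewal sequences until one of them meets another or the main line. By Step 2, this happens with probability at most $k^2c_R$. Otherwise they end in $k$ distinct fresh bits. Thus

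$$Q(x_t=1)\le2^{-k}+k^2c_R+\frac{2k(R+1)^\alpha}{\gamma t^\alpha}.$$

Average over $t\le L$. Letting $\varepsilon L^\alpha\to\infty$, then $R\to\infty$, and then $k\to\infty$ gives Eq. (16). $\square$
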